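# One Perturbed Decision Is Enough: Sparse Payoff Perturbations in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Payoff perturbation makes Follow-the-Regularized-Leader (FTRL) converge in extensive-form games, but existing guarantees perturb the entire strategy of at least one player. We ask how few information sets need to be perturbed. In monotone games, we show that the opening moves of all but one player suffice, for almost every anchor and almost every polynomial modification of the entropy regularizer. In two-player zero-sum games, it suffices to perturb a single binary decision placed before the game. Both last iterates then converge to an *exact* Nash equilibrium of the original game, with any fixed perturbation strength, no anchor updates, and no interiority assumption. For almost every matrix game, we prove the same with the unmodified entropy and obtain the tight continuous-time rate $t^{-1/2}$. With KL perturbations, the convergence statements also hold in discrete time under bounded unbiased noise.

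## 1 Introduction

In zero-sum games, the strategies played by FTRL can cycle forever (Mertikopoulos et al., 2018; Perolat et al., 2021). Payoff perturbation removes these cycles by penalizing the distance to an *anchoring strategy*. For behavioral-form FTRL in extensive-form games (EFGs), Perolat et al. (2021) use a Kullback–Leibler (KL) penalty. Anonymous (2026) extends this to a local correction built from a general Bregman divergence.

Both analyses place a correction at every information set, and each correction damps the motion where it is placed. The limit is biased, so an outer loop updates the anchor. Both papers analyze that loop under exact inner solves and interiority assumptions. Abe et al. (2026) perturb only one player, but still penalize all of that player's strategy.

Because the correction is local, it can be switched off at any information set. This raises a question: **where is the correction needed?** An unperturbed information set contributes no damping of its own, so one might expect a cycle deep in the tree to survive.

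We show that generically it does not. It is enough that, on every play, all but at most one of the players make their *first* move at a perturbed information set (Theorem 3). In Leduc poker, this means 6 of the 936 information sets. For one-shot Bayesian games, the condition is also necessary.

For two-player zero-sum games, one information set is enough. We let player 1 first choose whether to enter the game, and we perturb only this choice. The entry probability absorbs all the bias, and the original strategies converge to an exact equilibrium (Theorem 9). The resulting algorithm is unperturbed FTRL with one extra scalar, which raises player 2's learning rate when she has recently been losing. It is a version of the "win or learn fast" principle, whose convergence Bowling & Veloso (2002) proved for $2\times2$ games.

The main difficulty is to exclude orbits that keep moving while the perturbed decisions see constant values. Such orbits exist in special games, so some genericity is unavoidable. We exclude them for generic regularizers by transversality, and for the entropy in generic matrix games by algebraic geometry. Our claims concern how little perturbation is needed, and we do not claim a faster solver.

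## 2 Preliminaries

We consider a finite perfect-recall EFG with players $N$ and terminal histories $Z$. Every information set $x$ has an action set $A(x)$ of size at least two, and chance actions have positive probability.

**Reach probabilities.** For a behavioral profile $\pi$, let $\rho^\pi(x)$ be the contribution of the owner of $x$ to the probability of reaching $x$. Let $\rho^\pi_{-i}(h)$ be the contribution of chance and the players other than $i$ to reaching history $h$. The *plan* of $\pi$ is $z^\pi(x,a)=\rho^\pi(x)\pi(a|x)$. Plans form a polytope $\mathcal K$, the product of the players' sequence-form polytopes. Each expected payoff $U_i(z)$ is affine in each player's plan.

**Values.** The counterfactual value at an information set $x$ of player $i$ is $v^\pi(x,a)=\sum_{h\in x}\rho_{-i}^\pi(h)q_i^\pi(h,a)$, where $q_i^\pi(h,a)$ is her expected payoff after $ha$. The total gain from unilateral deviations to $z'$ is

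$$B(z,z')=\sum_{i\in N}\big(U_i(z_i',z_{-i})-U_i(z)\big).$$

We use the standard identity (Anonymous, 2026, Lemma 12)

$$B(z^\pi,z^{\pi'})=\sum_x\rho^{\pi'}(x)\langle v^\pi(x),\pi'(x)-\pi(x)\rangle. \tag{1}$$

The game is *monotone* if $B(z,z')+B(z',z)\ge0$ for all plans. Two-player zero-sum games are monotone.

**Nash equilibrium.** The exploitability of $z$ is $\max_{z'}B(z,z')$. It vanishes exactly at Nash equilibria. Convergence always refers to plans.

**Regularizers.** Let $K=\sum_x|A(x)|+|N||Z|$. At $x$ we use $\psi_x(p)=\sum_a\psi_{x,a}(p_a)$, where

$$\psi_{x,a}(s)=s\ln s+\sum_{k=0}^{K}\frac{\theta_{x,a,k}\,s^{k+2}}{(k+1)(k+2)},\qquad \theta_{x,a,k}\ge0 .$$

The choice $\theta=0$ is the entropy, and the Bregman divergence always satisfies $D_{\psi_x}\ge\mathrm{KL}$. "Almost every" refers to Lebesgue measure, so generic coefficients can be drawn uniformly from an arbitrarily short interval $[0,\varepsilon]$.

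## 3 Sparsely perturbed FTRL

An *opening* is an information set whose owner has not moved before. We say that $x'$ is *below* $x$ if both have the same owner and she passes through $x$ before reaching $x'$.

**Definition 1 (Cover).** *A set $S$ of openings is a cover if every play contains at most one opening outside $S$.*

For example, the openings of all players but one form a cover.

Fix a cover $S$, a strength $\mu>0$, and an interior anchor $\sigma(x)$ for each $x\in S$. Each $x\in S$ has a closed convex potential $\phi_x$ on its simplex. We assume that $\phi_x$ is $C^2$ with positive definite Hessian on the relative interior, and that its gradient blows up at the boundary. Gradients are taken along the simplex. The potentials are either independent of $\sigma$, as for KL, or equal to $-\sum_a\sigma(a|x)\ln p_a$, which gives reverse KL.

We apply the correction of Anonymous (2026, Eq. 14) only at histories in $S$. That correction changes only the acting player's payoff, and no decision of hers precedes an opening. Counterfactual values outside $S$ are therefore unchanged. Write $z_S=(\pi(x))_{x\in S}$, which is linear in the plan, and set

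$$G_x(z_S)=\mu\big(\nabla\phi_x(\pi(x))-\nabla\phi_x(\sigma(x))\big).$$

Up to a term common to all actions, the perturbed value is $v^{\pi,\sigma}(x)=v^\pi(x)-\mathbf 1[x\in S]\,G_x(z_S)$. Perturbed FTRL (PFTRL) is

$$\pi^t(x)=\arg\max_{p\in\Delta(A(x))}\{\langle y^t(x),p\rangle-\psi_x(p)\},\qquad \dot y^t=v^{\pi^t,\sigma}. \tag{2}$$

For KL perturbations, we also consider the discrete update

$$y^{k+1}=y^k+\eta_k\big(v^{\pi^k,\sigma}+\xi^k\big). \tag{3}$$

Here the steps $\eta_k>0$ are deterministic, $\sum\eta_k=\infty$, and $\sum\eta_k^2<\infty$. The noise $\xi^k$ is a uniformly bounded martingale difference sequence.

A *run* is a solution of (2) or (3) from arbitrary initial scores. Statements about (3) hold almost surely.

## 4 Theoretical analysis for monotone games

**Definition 2 (Perturbed equilibrium).** *A perturbed equilibrium is a Nash equilibrium of the game in which the owner of each $x\in S$ pays $\mu D_{\phi_x}(\pi(x),\sigma(x))$.*

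**Theorem 3.** *Fix a game tree, a cover $S$, and the regularizers at information sets not below $S$. For almost every choice of the remaining coefficients $\theta$, the following holds. For every monotone payoff function, every $\mu>0$, and almost every anchor, every run converges to a perturbed equilibrium.*

One choice of regularizers serves all payoff functions. The equilibrium need not be unique or fully mixed. For KL, Definition 2 bounds its exploitability by $\mu\sum_{x\in S}\max_a\ln(1/\sigma(a|x))$, regardless of the size of the rest of the tree.

### 4.1 Proof sketch of Theorem 3

Complete proofs of the following lemmas are in Appendices B–D. We first note that the monotonicity inequality is always tight.

**Lemma 4.** *In a monotone EFG, $B(z,z')=-B(z',z)$. In particular, $B$ is affine in each argument.*

For $g=(g_x)_{x\in S}$ with each $g_x$ summing to zero, define

$$B_g(z,z')=B(z,z')-\langle g,z'_S-z_S\rangle,\qquad E(g)=\{z\in\mathcal K:B_g(z,\cdot)\le0\},$$

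and let $T(g)=\{z_S:z\in E(g)\}$. Thus $E(g)$ is the polytope of equilibria when the actions at $S$ carry fixed fees $g$.

**Lemma 5.** *Let the game be monotone.*

1. *Perturbed equilibria exist. They are the plans with $z_S$ interior and $z\in E(G(z_S))$, and they share one value $z_S^*$. Put $g^*=G(z_S^*)$.*
2. *Almost every anchor is regular, meaning that $z_S^*$ lies in the relative interior of $T(g^*)$.*
3. *For a regular anchor, there are $c>0$ and a perturbed equilibrium $z^*$, with support $L$, such that every plan $z$ satisfies*
$$B_{g^*}(z^*,z)\le-c\,\ell(z),\qquad \ell(z):=\sum_{(x,a)\notin L}z(x,a).$$

We use the Lyapunov function of Perolat et al. (2021) and Anonymous (2026),

$$J(t;z^{\pi'})=\sum_x\rho^{\pi'}(x)D_{\psi_x}(\pi'(x),\pi^t(x)).$$

Here its decrease shows only that $z^t_S\to z_S^*$ and $\ell(z^t)\to0$. The remaining motion must be analyzed separately.

Let $L$ be the support of a plan with $z_S$ interior. Call the pairs in $L$, and their information sets, *live*. Let $\Omega_L$ be the product, over live information sets, of the open simplices on live actions. A point of $\Omega_L$ determines a plan and the values of all live actions. On $\Omega_L$, unperturbed FTRL reads

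$$\dot\pi(a|x)=m_{x,a}\big(v^\pi(x,a)-\bar v(x)\big),\qquad m_{x,a}=\frac1{\psi''_{x,a}(\pi(a|x))}, \tag{4}$$

where $\bar v(x)$ is the $m$-weighted mean of the live values at $x$.

**Definition 6 (Silent orbit).** *A curve $\mathbb R\to\Omega_L$ is silent if it satisfies (4) at every live $x\notin S$, while at every $x\in S$ the strategy and all differences $v^\pi(x,a)-v^\pi(x,b)$ are constant.*

**Lemma 7.** *Let the game be monotone and the anchor regular, and take $L$ from Lemma 5. Suppose that every silent orbit in $\Omega_L$ whose value differences at $S$ equal those of $g^*$ is constant below $S$. Then every run converges to a perturbed equilibrium.*

**Lemma 8.** *Fix the regularizers not below $S$. For almost every choice of the others, every silent orbit is constant below $S$, for all payoffs and all $L$.*

The idea behind Lemma 8 is that motion below an opening contributes to every time derivative of a value difference at that opening. Each further derivative involves a new derivative of the regularizer, so generically they cannot all vanish. Lemmas 5, 7 and 8 together prove Theorem 3.

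## 5 Two-player zero-sum specialization

Consider a two-player zero-sum game of value $V$. Its *entry game* begins with a choice by player 1. She either enters, with probability $r$, and the original game is played, or she quits and both players receive zero. This one decision is a cover.

Write $\lambda=\ln\frac r{1-r}$. With entropy, KL, and a uniform anchor at the entry decision, PFTRL becomes

$$\dot y_1=v_1^{\pi},\qquad \dot y_2=\frac{v_2^{\pi}}{1+e^{-\lambda}},\qquad \dot\lambda=U_1(z^\pi)-\mu\lambda. \tag{5}$$

All values in (5) are unperturbed values of the original game. Player 2 can compute $\lambda$ from her own payoffs without knowing $V$.

**Theorem 9.** *Run PFTRL on the entry game, perturbing only the entry decision. Assume one of the following.*

* *(a) Player 1's regularizers in the original game have coefficients outside a null set that does not depend on the payoffs. The other regularizers are fixed, for example as the entropy.*
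* *(b) All regularizers are the entropy, and the original game is a matrix game whose entries are algebraically independent over $\mathbb Q$.*

*Then, for every $\mu>0$ and every interior anchor, the plans in the original game converge along every run to an exact Nash equilibrium.*

In (a), the degree $K$ is computed for the entry game. Condition (b) holds for almost every matrix, and in that case we can also determine the rate.

**Theorem 10.** *Under condition (b), every solution of (5) has exploitability $O(t^{-1/2})$. If its limit is fully mixed and differs from the initial strategies, the exploitability is $\Theta(t^{-1/2})$. The constants depend on the game, on $\mu$, and on the initial state.*

### 5.1 Proof sketch of Theorem 9

The limiting entry probability is interior, so the limiting fee for entering must equal $V$. At that fee every entry probability occurs in some equilibrium. Hence every anchor is regular, and Lemmas 7 and 8 give (a).

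For (b), a silent orbit is a replicator orbit whose payoff always equals $V$. After rescaling, it solves

$$\dot X_i=X_i(MY)_i,\qquad \dot Y_j=-Y_j(M^\top X)_j,\qquad X^\top MY=0. \tag{6}$$

Call a germ of a holomorphic solution of (6), with all coordinates nonzero, a *null solution* for $M$.

**Lemma 11.** *A matrix whose entries are algebraically independent over $\mathbb Q$ has no null solution.*

We prove this by induction on the size of the matrix. The smallest algebraic cone containing a null solution must meet the coordinate hyperplanes. By induction, it can do so only where all of $X$ or all of $Y$ vanishes. The orders of vanishing there impose linear relations that a generic matrix cannot satisfy. Subtracting $V$ makes the payoff matrix singular, which requires one more step of the same argument. Appendix E gives the details, and Appendix F proves Theorem 10.

## 6 Examples

**The cover condition is necessary for Bayesian games.** Let chance draw an edge $(x,x')$ of a bipartite graph. Each of two players sees her own endpoint, and they simultaneously choose one of two actions. Covers are then vertex covers. No information set is below another, so Theorem 3 applies with the entropy.

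If $S$ misses an edge, put matching pennies on that edge and zero payoffs elsewhere. Its endpoints run unperturbed FTRL in matching pennies, which cycles from every non-equilibrium start. Thus $S$ gives convergence for all zero-sum payoffs and almost all anchors if and only if it is a vertex cover.

**Genericity cannot be removed from Theorem 9.** Let $R=-R^\top$ be the rock–paper–scissors matrix. Use the entropy in the game $[\,R\mid0\,]$, where player 2 may also abstain. Let $p(t)$ be a nonconstant periodic solution of $\dot p_i=\frac12p_i(Rp)_i$, and set $q=(p/2,\,1/2)$ and $\lambda=0$. The payoff is $\frac12p^\top Rp=0$, and substitution shows that $(p,q,\lambda)$ solves (5) for every $\mu$. By Theorem 9(a), an arbitrarily small change to player 1's regularizer restores convergence.

## 7 Conclusion

Corrections at opening moves generically stabilize behavioral-form FTRL throughout a monotone game. In two-player zero-sum games, one correction at an added decision gives an exact equilibrium with a fixed anchor. We have not determined whether the unmodified entropy suffices for generic payoffs on an arbitrary tree, and our rate covers only matrix games in continuous time.

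## A Related literature

The closest result on reducing the perturbation is due to Abe et al. (2026). They add a quadratic penalty on one player's whole strategy and prove linear convergence of alternating gradient steps. That player's limit is exact when $\mu$ is below a game-dependent threshold, and a second run recovers the opponent's strategy. Theorem 9 perturbs one binary decision, permits every $\mu$, and recovers both strategies in one run, at a slower rate. Optimistic methods converge without any perturbation, but they add a prediction to every coordinate of the update (Lee et al., 2021).

Several ideas in our proofs come from other areas. Stabilizing a conservative system through scalar feedback and an invariance argument goes back to Jurdjevic & Quinn (1978). Transversality has been used to exclude orbits with a constant observable by Schmah & Stoica (2007) and, for networks, by Joly (2012). In Lemma 8 only the regularizers may vary, and the conclusion holds for all payoffs at once. Lemma 5(2) is an analogue of generic nondegeneracy in convex optimization (Drusvyatskiy & Lewis, 2011). The treatment of (3) follows the ODE method (Benaïm, 1999).

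## B Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $F_i=\nabla_{z_i}U_i$, so that $B(z,z')=\langle F(z),z'-z\rangle$. At a relative interior point of $\mathcal K$, monotonicity makes the form $u\mapsto\langle DF(z)u,u\rangle$ negative semidefinite on the direction space of $\mathcal K$. It vanishes on each player's directions, because $F_i$ does not depend on $z_i$. The zeros of a semidefinite form are a subspace, so the form is zero. Integrating along segments and using continuity gives $\langle F(z)-F(z'),z-z'\rangle=0$. ∎

**Proof of Lemma 5.** *Part 1.* Let $\Phi(z)=\mu\sum_{x\in S}D_{\phi_x}(z(x,\cdot),\sigma(x))$. Perturbed equilibria are the fixed points of

$$z\mapsto\arg\max_{z'\in\mathcal K}\{B(z,z')-\Phi(z')\}.$$

Since $\Phi$ is proper, closed and convex, this map has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. The blow-up of the gradients forces $z_S$ to be interior, and the first-order condition is $z\in E(G(z_S))$.

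If $p\in T(g)$ and $p'\in T(g')$, adding the two equilibrium inequalities and using Lemma 4 gives

$$\langle g-g',p-p'\rangle\le0. \tag{7}$$

As $G$ is strictly monotone, $z_S^*$ is unique.

*Part 2.* Let $d=\sum_{x\in S}(|A(x)|-1)$. The graph of $T$ is semialgebraic. By (7), Minty's map $(g,p)\mapsto p-g$ is injective on it, so the graph has dimension at most $d$. Therefore $\{g:\dim T(g)=j\}$ has dimension at most $d-j$. It follows that the set $\mathcal R$ of pairs $(g,p)$ with $p$ in the relative boundary of $T(g)$ has dimension at most $d-1$.

If $\sigma$ is irregular, then $(g^*,z_S^*)\in\mathcal R$ and $\nabla\phi(\sigma)=\nabla\phi(z_S^*)-g^*/\mu$. The right side ranges over a $C^1$ image of part of $\mathcal R$, which is null. Since $\nabla\phi$ is a diffeomorphism onto its image, the irregular anchors are null. For reverse KL, use instead the smooth formula $\sigma(a|x)=p_a\big(1-(g^*_{x,a}-\langle p,g^*_x\rangle)/\mu\big)$, where $p$ is the $x$-component of $z^*_S$.

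*Part 3.* Linear maps send relative interiors onto relative interiors, so some $z^*\in\operatorname{ri}E(g^*)$ has $S$-component $z_S^*$.

Tucker's theorem (1956) states that every skew-symmetric matrix $H$ admits $w\ge0$ with $Hw\ge0$ and $w+Hw>0$. Apply it to $H_{ef}=B_{g^*}(e,f)$, indexed by the vertices of $\mathcal K$, and normalize $w$. Then $z^\circ=\sum_ew_ee$ lies in $E(g^*)$, and $B_{g^*}(z^\circ,f)<0$ whenever $w_f=0$.

Write $z^*=\alpha z^\circ+(1-\alpha)z''$ with $\alpha\in(0,1)$ and $z''\in E(g^*)$. A vertex $f$ with $\ell(f)>0$ must have $w_f=0$, so $B_{g^*}(z^*,f)<0$. The claimed inequality thus holds at all vertices for some $c>0$, and both sides are affine. ∎

## C Proof of Lemma 7

Put $\delta(z)=\langle G(z_S)-g^*,z_S-z_S^*\rangle$, which is positive unless $z_S=z_S^*$. Whenever $z'_S=z_S^*$, Lemma 4 gives

$$B_{G(z_S)}(z,z')=-B_{g^*}(z',z)+\delta(z). \tag{8}$$

**Step 1: three properties of runs.** We show that:

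* (P1) $z_S^t$ stays in a compact subset of the interior.
* (P2) $y^t-\int_0^tv^{\pi^s,\sigma}ds$ has a finite limit.
* (P3) For every plan $z'$, the quantity $J(t;z')+\int_0^tB_{G(z^s_S)}(z^s,z')\,ds$ has a finite limit.

We have $D_{\psi_x}(p,\pi^t(x))=\psi_x(p)+\psi_x^*(y^t(x))-\langle y^t(x),p\rangle$, and $\nabla\psi_x^*$ is the Lipschitz choice map in (2). In continuous time, (1) therefore gives

$$\dot J(t;z')=-B_{G(z_S^t)}(z^t,z').$$

By (8) and Lemma 5, $J(t;z^*)$ is nonincreasing. Since $D_\psi\ge\mathrm{KL}$ and $z_S^*$ is interior, this proves (P1) and global existence. The quantities in (P2) and (P3) are constant.

For (3), hold the $k$-th iterate for time $\eta_k$. At $x\in S$, a score difference $d_k=y^k(x,a)-y^k(x,b)$ equals $\ln(\pi^k(a|x)/\pi^k(b|x))+O(1)$. Hence $d_{k+1}=(1-\mu\eta_k)d_k+O(\eta_k)$, so $d_k$ is bounded and (P1) holds.

Almost surely, the $L^2$-bounded martingales $\sum\eta_k\xi^k(x)$ and $\sum\eta_k\langle\xi^k(x),\pi^k(x)\rangle$ converge. This gives (P2). The increment of $J(\cdot;z^{\pi'})$ is

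$$-\eta_kB_{G(z_S^k)}(z^k,z^{\pi'})+\eta_k\sum_x\rho^{\pi'}(x)\langle\xi^k(x),\pi^k(x)-\pi'(x)\rangle+O(\eta_k^2).$$

On the same event, (P3) therefore holds for all plans simultaneously.

**Step 2: a silent limit orbit.** For $z'=z^*$, the integrand in (P3) is at least $c\ell+\delta\ge0$. Hence $J(t;z^*)$ is bounded, and $\ell(z^t)$ and $\delta(z^t)$ are integrable. In particular, all live action probabilities are bounded away from zero.

By (P1) and (P2), $\|\pi^{t+s}-\pi^t\|\le Cs+o(1)$ as $t\to\infty$, uniformly in $s\ge0$. It follows that $\ell(z^t)\to0$ and $z_S^t\to z_S^*$. By the Arzelà–Ascoli argument, some shifts $\pi^{t_n+\cdot}$ with $t_n\to\infty$ converge locally uniformly to a Lipschitz curve $\bar\pi$. Its live part stays in a compact subset of $\Omega_L$.

For live actions $a,b$ at $x$,

$$y(x,a)-y(x,b)=\psi'_{x,a}(\pi(a|x))-\psi'_{x,b}(\pi(b|x)).$$

Passing to the limit in (P2) shows that $\bar\pi$ is silent, with the value differences of $g^*$. By hypothesis, it is constant at live information sets below $S$.

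**Step 3: a stationary limit point.** Call an information set *free* if it is neither in $S$ nor below $S$. Since $S$ is a cover, each play contains free information sets of at most one player. Let $W(\pi)$ be the expectation of that player's payoff, counting zero on plays with no such player. For free $x$, the gradient of $W$ in $\pi(x)$ is $\rho^\pi(x)v^\pi(x)$. Along $\bar\pi$,

$$\dot W=\sum_{x\text{ live and free}}\rho^{\bar\pi}(x)\sum_{a\text{ live}}m_{x,a}\big(v^{\bar\pi}(x,a)-\bar v(x)\big)^2 .$$

As $W$ is bounded, this tends to zero along some sequence of times. Let $\hat\pi$ be a limit point of $\bar\pi$ along that sequence, with plan $\hat z$. It is also a limit point of the run.

At $\hat\pi$, the live actions have equal values at each live $x\notin S$, and the value differences at $S$ are those of $g^*$. By (1), $B_{g^*}(\hat z,z)=0$ whenever $\ell(z)=0$. Checking vertices gives $B_{g^*}(\hat z,z)\le C\ell(z)$ on $\mathcal K$.

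**Step 4: convergence.** By (8), the integrand in (P3) for $z'=\hat z$ is at least $-C\ell(z^t)$, which is integrable. Hence

$$\sup_{t\ge s}J(t;\hat z)\le J(s;\hat z)+o(1)\qquad(s\to\infty).$$

Since $J(s;\hat z)\to0$ along a subsequence, we get $J(t;\hat z)\to0$ and $z^t\to\hat z$.

Finally, for any $z'$, (P3) and $J\ge0$ bound the integral in (P3) from above. Its integrand tends to $B_{g^*}(\hat z,z')$, which must therefore be nonpositive. Thus $\hat z$ is a perturbed equilibrium. ∎

## D Proof of Lemma 8

Fix $L$, an opening $x\in S$, distinct actions $a,b$ at $x$, and a live pair $(x',a')$ with $x'$ below $x$ through $a$. There are finitely many such choices. Let $u\in\mathbb R^{|N||Z|}$ list the terminal payoffs multiplied by their chance probabilities, and let

$$f=v^\pi(x,a)-v^\pi(x,b).$$

Let $\mathcal L$ denote differentiation along the vector field on $\Omega_L$ that equals (4) outside $S$ and zero at $S$. On a silent orbit, $\mathcal L^jf=0$ for all $j\ge1$.

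Write $s=\pi(a'|x')$, $\dot s=\mathcal Ls$, and $\vartheta(s)=\sum_k\theta_{x',a',k}s^k$. Then $m_{x',a'}=(1/s+\vartheta(s))^{-1}$.

By perfect recall, $v^\pi(x,b)$ does not involve $\pi(x')$. The gradient of $f$ in $\pi(x')$ is therefore $\varrho\,v^\pi(x')$, where $\varrho=\rho^\pi(x')/\pi(a|x)>0$. The contribution of $x'$ to $\mathcal Lf$ is

$$\varrho\sum_{a''\text{ live}}m_{x',a''}\big(v^\pi(x',a'')-\bar v(x')\big)^2,$$

and no other contribution involves $\vartheta$. Since $\bar v(x')$ minimizes this weighted sum of squares, its variation drops out when we differentiate. We obtain

$$\frac{\partial\,\mathcal Lf}{\partial\vartheta(s)}=-\varrho\,m_{x',a'}^2\big(v^\pi(x',a')-\bar v(x')\big)^2=-\varrho\,\dot s^2 .$$

By the chain rule and induction, $\mathcal L^{j+1}f$ depends on $\vartheta$ only through $\vartheta(s),\dots,\vartheta^{(j)}(s)$, and

$$\frac{\partial\,\mathcal L^{j+1}f}{\partial\vartheta^{(j)}(s)}=-\varrho\,\dot s^{\,j+2}.$$

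For fixed $s$, the numbers $\vartheta(s),\dots,\vartheta^{(K)}(s)$ are linear coordinates on the coefficients of $\vartheta$. In these coordinates, the Jacobian of $(\mathcal Lf,\dots,\mathcal L^{K+1}f)$ is triangular, and it is invertible wherever $\dot s\ne0$.

Let $\theta$ range over positive coefficients below $S$. The triples $(\theta,\pi,u)$ with $\dot s\ne0$ and $\mathcal Lf=\dots=\mathcal L^{K+1}f=0$ then form a manifold of dimension

$$\dim\theta+\dim\Omega_L+|N||Z|-(K+1)<\dim\theta .$$

Its projection to $\theta$ is null. Outside the finite union of these projections, every silent orbit has $\dot s=0$ for every live pair below $S$. ∎

## E Proof of Theorem 9

### E.1 Regularity and part (a)

Let $\gamma$ be the fee for entering minus the fee for quitting. The game with fees is strategically equivalent to the zero-sum game with payoff $r(U_1-\gamma)$. Its set of equilibrium entry probabilities is $\{1\}$ if $\gamma<V$, is $\{0\}$ if $\gamma>V$, and is $[0,1]$ if $\gamma=V$.

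Lemma 5 gives $r^*\in(0,1)$, so $\gamma^*=V$ and the anchor is regular. An equilibrium with $r^*>0$ restricts to a Nash equilibrium of the original game. Also, convergence of plans in the entry game implies convergence in the original game, by dividing player 1's plan by $r^t$. Lemmas 7 and 8 now prove (a).

### E.2 The cone of a null solution

Let $M$ be an $n_1\times n_2$ matrix with a null solution, and suppose that no proper nonempty submatrix has one. Let $\mathcal D$ be the polynomial vector field in (6). Write $\Sigma X$ and $\Sigma Y$ for the coordinate sums, so that

$$\mathcal D(\Sigma X)=X^\top MY=-\mathcal D(\Sigma Y).$$

Let $\mathcal C$ be the Zariski closure of the points $(cX(t),cY(t))$, with $c\in\mathbb C$ and $t$ in a small disc. It is an irreducible cone, of dimension $e\ge1$.

Since $\mathcal D$ is homogeneous, it preserves the ideal of $\mathcal C$. That ideal contains $X^\top MY$, so every integral curve starting in $\mathcal C$ satisfies (6). Coordinates that start at zero remain zero. The assumption on submatrices therefore gives:

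$$\text{every point of }\mathcal C\text{ with a zero coordinate has }X=0\text{ or }Y=0. \tag{9}$$

Assume $e\ge2$, and pass to the normalization $\tilde{\mathcal C}$. It is smooth in codimension one, and $\tilde{\mathcal C}\to\mathcal C$ is finite and surjective. Call an irreducible hypersurface of $\tilde{\mathcal C}$ a *$Y$-divisor* if $Y$ vanishes on it, and define *$X$-divisors* likewise.

The function $X_1$ vanishes over the origin but not identically. By Krull's principal ideal theorem and (9),

$$X_1\text{ vanishes on some }X\text{-divisor or }Y\text{-divisor}. \tag{10}$$

Let $\Pi$ be a $Y$-divisor. By finiteness, its image under $X$ has dimension $e-1$, so $X\not\equiv0$ on $\Pi$. Let $\alpha_i\ge0$ and $\beta_j\ge1$ be the orders of vanishing of $X_i$ and $Y_j$ along $\Pi$.

Near a general point of $\Pi$, choose analytic coordinates $(\tau,w_1,\dots,w_{e-1})$ such that the $w_k$ are among the $X_i$, $\Pi=\{\tau=0\}$, and $Y_1=\tau^{\beta_1}$. By (6), each $\mathcal Dw_k$ is divisible by $\tau$, and $\mathcal D\tau=\kappa\tau$ with $\kappa=-(M^\top X)_1/\beta_1$. Hence every nonzero regular function $f$ satisfies

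$$(\mathcal Df/f)|_\Pi=\kappa\operatorname{ord}_\Pi f .$$

Apply this to $X_i$, to $Y_j$, and to $\Sigma Y$. On $\Pi$ we obtain

$$\kappa\alpha_i=0,\qquad M^\top X=-\kappa\beta,\qquad \kappa\equiv0\ \text{ unless }\Sigma Y\equiv0\text{ on }\mathcal C. \tag{11}$$

The symmetry $(X,Y,M)\mapsto(Y,X,-M^\top)$ gives the corresponding statements for $X$-divisors.

### E.3 Proof of Lemma 11

Take a counterexample with $n_1+n_2$ minimal, so that Section E.2 applies. By symmetry, assume $n_1\ge n_2$.

**Case $n_1=n_2$.** Algebraic independence implies that $M$ is invertible and that $\mathbf 1^\top M^{-\top}\beta\ne0$ for every positive integer vector $\beta$. Indeed, this rational function is nonzero at the identity matrix.

If $e=1$, the solution lies on a line through the origin. Then $MY=\kappa\mathbf 1$ and $M^\top X=-\kappa\mathbf 1$ for some $\kappa\ne0$. This gives $X^\top MY=-\kappa^2\mathbf 1^\top M^{-\top}\mathbf 1\ne0$, a contradiction.

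If $e\ge2$, then by (10) and symmetry we may assume that a $Y$-divisor exists. On every $Y$-divisor, $X\not\equiv0$ forces $\kappa\not\equiv0$. By (11), $\alpha=0$ and $\Sigma Y\equiv0$ on $\mathcal C$, while $\Sigma X=-\kappa\mathbf 1^\top M^{-\top}\beta\not\equiv0$ on the divisor. Since $\alpha_1=0$ for every $Y$-divisor, (10) supplies an $X$-divisor. The symmetric argument then gives $\Sigma X\equiv0$ on $\mathcal C$, a contradiction.

**Case $n_1>n_2$.** We use the theorem of Ax (1971): if holomorphic germs $f_1,\dots,f_k$, with $k\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_k,\exp f_1,\dots,\exp f_k)$ has transcendence degree at least $k+1$ over $\mathbb C$.

Let $\mathcal Y$ be the span of the vectors $Y(t)$, of dimension $s\ge1$. Let $\mathcal Q\subseteq\mathbb C^{n_1}$ be the smallest subspace defined over $\mathbb Q$ that contains $M\mathcal Y$, and let $k=\dim\mathcal Q\ge1$.

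The germs $f_i=\log X_i$ satisfy $\dot f=MY$. They therefore have rank $k$ over $\mathbb Q$ modulo constants, and they generate a field of transcendence degree at most $s$. Ax's theorem gives

$$e\ge\operatorname{trdeg}_{\mathbb C}\mathbb C(X(t))\ge k+1-s.$$

By algebraic independence, the map $\mathbb C^{n_2}\to\mathbb C^{n_1}/\mathcal Q$ induced by $M$ has maximal rank. Its kernel contains $\mathcal Y\ne0$, so $s\le n_2-(n_1-k)$. Thus

$$e\ge n_1-n_2+1\ge2. \tag{12}$$

On an $X$-divisor, $MY$ would be a multiple of a positive integer vector $\alpha$, with $Y\not\equiv0$. This is impossible because $[\,M\mid\alpha\,]$ has rank $n_2+1$.

By (10), some $Y$-divisor has $\alpha_1>0$. By (11), $\kappa\equiv0$ on it, so its image lies in $\{X:M^\top X=0,\ X_1=0\}$. This space has dimension $n_1-n_2-1$. Hence $e\le n_1-n_2$, contradicting (12). ∎

### E.4 Proof of part (b)

Let $(p^*,q^*)$ be an equilibrium of the payoff matrix $\mathbf A$. The number of pure best replies to $q^*$ is at most the size of its support. Otherwise, a submatrix with more rows than columns would, together with $\mathbf 1$, have linearly dependent columns, contrary to algebraic independence. The same holds for $p^*$. Thus both supports have a common size $n$, and all actions outside them are strictly worse.

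Let $\mathbf A_0$ be the submatrix on the supports, and put $M=\mathbf A_0-V\mathbf 1\mathbf 1^\top$. As $\mathbf A_0$ is invertible, $M$ has rank $n-1$. Its left and right kernels are spanned by $p^*$ and $q^*$.

The entries of $M$ generate a field of transcendence degree at least $n^2-1$ over $\mathbb Q$. So $M$ is a generic point of the irreducible hypersurface $\det=0$. The determinant involves every entry, so any $n^2-1$ entries of $M$ are algebraically independent. By Lemma 11, no proper submatrix of $M$ has a null solution.

Consider a silent orbit $(p,q)$ as in Lemma 7. Its entry probability is a constant $r\in(0,1)$, and $p^\top Mq=0$. Therefore $(X,Y)=(rp,q)$ is a null solution for $M$.

Suppose it is nonconstant. Since $\Sigma X=r$ along the solution, its cone has dimension $e\ge2$. On the cone, $\Sigma X=r\Sigma Y$, and neither sum vanishes identically. On a $Y$-divisor, (11) gives $M^\top X=0$, so $X$ is a multiple of $p^*$. But $\Sigma X=r\Sigma Y=0$ there, which forces $X\equiv0$. Hence there is no $Y$-divisor, and by symmetry no $X$-divisor. This contradicts (10).

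The orbit is therefore constant, and Lemma 7 applies. ∎

## F Proof of Theorem 10

Use the notation of Section E.4 for the limiting equilibrium. Actions outside the supports are strictly worse in the limit and $r^*>0$, so their probabilities decay exponentially.

Normalize both strategies on their supports. Let $w=(w_1,w_2)$ be their deviation from $(p^*,q^*)$, and let $\zeta=\lambda-V/\mu$. Up to exponentially small errors, these variables follow (5) for the game $\mathbf A_0$:

$$\dot w=\Lambda w+O(\|w\|^2+\|w\||\zeta|),\qquad \dot\zeta=Q(w)-\mu\zeta. \tag{13}$$

Here $Q(w)=w_1^\top Mw_2$ and $\Lambda w=\big(\operatorname{diag}(p^*)Mw_2,\,-r^*\operatorname{diag}(q^*)M^\top w_1\big)$.

**Step 1: the frequencies are distinct.** Let $\omega_1,\dots,\omega_{n-1}$ be the positive singular values of $\sqrt{r^*}\operatorname{diag}(p^*)^{1/2}M\operatorname{diag}(q^*)^{1/2}$. The discriminant of the characteristic polynomial of $\operatorname{diag}(p^*)M\operatorname{diag}(q^*)M^\top$ is a rational function of $\mathbf A_0$ over $\mathbb Q$. It is nonzero at $\mathbf 1\mathbf 1^\top+\sum_kk\,u_ku_k^\top$, where $(u_k)$ is an orthonormal basis of $\mathbf 1^\perp$. Hence the $\omega_k$ are distinct.

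In the corresponding singular-vector coordinates, $\dot w=\Lambda w$ becomes $\dot a_k=\omega_kb_k$, $\dot b_k=-\omega_ka_k$, and $r^*Q=\sum_k\omega_ka_kb_k$. Each product $a_kb_k$ is a sinusoid of frequency $2\omega_k$ and amplitude $(a_k^2+b_k^2)/2$. Along this linear flow, $Q$ can therefore vanish on an interval only if $w=0$.

**Step 2: upper bound.** Define

$$I=r^*\mathrm{KL}(p^*,p)+\mathrm{KL}(q^*,q),\qquad J=I+\mathrm{KL}\big((r^*,1-r^*),(r,1-r)\big).$$

Near the limit, $I\asymp\|w\|^2$ and $J\asymp\|w\|^2+\zeta^2$. Along (13),

$$\dot I=(r^*-r)Q,\qquad \dot J=-\mu(r-r^*)\zeta\le-c\zeta^2. \tag{14}$$

We claim that $\int_0^1\zeta^2dt\ge c'J(0)^2$ whenever $J(0)$ is small. Otherwise, take initial states tending to zero for which the ratio tends to zero. Put $\epsilon=\max(\|w(0)\|,|\zeta(0)|^{1/2})$, so that $J(0)=O(\epsilon^2)$. A subsequence of $(w/\epsilon,\zeta/\epsilon^2)$ converges on $[0,1]$ to a nonzero solution of

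$$\dot w=\Lambda w,\qquad\dot\zeta=Q(w)-\mu\zeta$$

with $\zeta\equiv0$. This contradicts Step 1.

Restoring the exponentially small errors by Grönwall's inequality, we obtain, for large $t$,

$$J(t+1)\le J(t)-c''J(t)^2+Ce^{-c''t}.$$

Since $J(t)\to0$, induction gives $J(t)=O(1/t)$. Exploitability is Lipschitz in the strategies, so it is $O(t^{-1/2})$.

**Step 3: lower bound.** If the equilibrium is fully mixed, (13) holds without the exponential errors. The set $w=0$ is invariant, so $w(0)\ne0$ implies $I(t)>0$ for all $t$.

By (14), $|\dot I|\le C|\zeta|I$. Hence $|\frac d{dt}\ln I|\le\mu/2$ after some time $t_0$. Variation of constants gives

$$|\zeta(t)|\le Ce^{-\mu t}+C\int_{t_0}^te^{-\mu(t-s)}I(s)\,ds\le C'I(t).$$

Thus $\frac d{dt}(1/I)$ is bounded, and $\|w(t)\|\ge c\,t^{-1/2}$ for large $t$.

The exploitability equals $\max_i(Mw_2)_i-\min_j(M^\top w_1)_j$. The vectors $Mw_2$ and $M^\top w_1$ have mean zero under the fully mixed $p^*$ and $q^*$, respectively. Moreover, $M$ and $M^\top$ are injective on vectors with sum zero. The exploitability is therefore at least a constant multiple of $\|w\|$. ∎
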